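\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hth}{\hat\theta}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Ln}[1]{\lVert#1\rVert_{L^2}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Gain}{\mathrm{Gain}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Pay}{\mathrm{Pay}}
\allowdisplaybreaks

\title{The Exact Limit of Truthfulness in Heterogeneous Federated Learning}
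\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated learning (FL), clients with different data prefer different models and can profit from altering their updates. We determine, including the leading constant, how far payments can reduce this profit when arbitrary manipulations are allowed. Consider $N$ clients with $n$ samples each, smooth $m$-strongly-convex losses, gradient variance $\sigma^2$ and heterogeneity $\zeta$. As $N$ grows, the smallest gain from manipulation that a protocol with vanishing error can guarantee in all dimensions is
\[
(1+o(1))\,\frac{\zeta\big(\sqrt{\zeta^2+\sigma^2/n}-\zeta\big)}{mN}.
\]
The lower bound covers all interactive protocols and all payment rules. It is attained by a budget-balanced protocol that uses only gradient messages and asymptotically matches the minimax error for obedient clients. This protocol charges a specific fraction of the Vickrey--Clarke--Groves payment; the full payment is suboptimal. Without strong convexity, accuracy and truthfulness conflict, and we find their trade-off, again with the exact constant.
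\end{abstract}

\section{Introduction}

In federated learning \citep{mcmahan}, several data owners train one model by answering the queries of a server. Their data distributions usually differ, so each of them would choose a different model. The server cannot check an answer against the data behind it, and a client can use this freedom to pull the model in her own direction.

\citet{chakarov} formalized this problem and asked how heterogeneity, payments and convergence trade off. They showed that charging clients for the squared norm of their updates makes truthful reporting an approximate equilibrium, with arbitrarily small slack. Their clients, however, can only make updates larger, for example by amplifying them or adding noise. A client who may also shrink her updates can exploit the charge itself. The server cannot enforce a restriction on strategies, so the basic question remains: \emph{how truthful can federated learning be when clients may send anything?}

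We answer this question with matching upper and lower bounds. There is a positive limit that no payment rule can pass. It arises from heterogeneity and sampling noise together, and it vanishes if either one does.

\subsection{Main contributions}

Let $s=\sigma/\sqrt n$ be the noise level of one client's empirical gradient, and put
\begin{equation}\label{eq:star}
\tau=\sqrt{\zeta^2+s^2},\qquad \eps^*=\frac{\zeta(\tau-\zeta)}{mN}.
\end{equation}
\begin{itemize}[itemsep=2pt,topsep=2pt]
\item We prove that every protocol with vanishing error lets some client gain $(1-o(1))\eps^*$, already in high-dimensional Gaussian mean estimation (Theorem~\ref{thm:lower}). The protocol may use any messages, any number of rounds and unbalanced payments of any size.
\item We give a budget-balanced protocol in which no adaptive deviation gains more than $(1+o(1))\eps^*$ (Theorem~\ref{thm:upper}). It uses logarithmically many rounds of gradient queries. Its error is $(1+o(1))\sigma^2/(2mNn)$, which is optimal even for obedient clients.
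\item We prove lower bounds on the payments and on the error caused by budget balance, which our protocol matches up to constant factors (Theorem~\ref{thm:other}).
\item For convex losses with a minimizer of norm at most $B$, we show that the optimal gain at error $\cE$ is $(1+o(1))B^2\zeta(\tau-\zeta)/(4N\cE)$ throughout the range $N^{-1/2}\ll\cE\ll1$ (Theorem~\ref{thm:convex}). For the arbitrary Lipschitz rewards of \citet{chakarov}, we determine the optimal gain within a factor $2+o(1)$ (Theorem~\ref{thm:lip}).
\end{itemize}

\subsection{Related work}

\paragraph{Update manipulation in collaborative learning.}
\citet{dorner} design penalties for competing clients with homogeneous data, and \citet{chakarov} treat heterogeneous clients. \citet{chenwang} remove the server and keep the cumulative gain bounded over an infinite horizon. Their action space again consists of amplification and added noise. To our knowledge, no earlier work gives a lower bound on the gain that holds for all learning protocols with payments, or a protocol with provably optimal gain against unrestricted deviations.

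\paragraph{VCG payments in learning and optimization.}
The Vickrey--Clarke--Groves (VCG) mechanism charges an agent for the loss she causes to the others. \citet{parkes} and \citet{tanaka} implement it by distributed algorithms, and \citet{zhang} do so for FL, with weak budget balance. \citet{dekel} study agents who care about their distributions but report samples. They show that empirical risk minimization with VCG payments is approximately truthful, with a slack that comes from uniform convergence and does not decrease with $N$.

Our protocol builds on this line and on two known devices. It balances the budget with a randomly excluded agent \citep{green,faltings}, and it estimates payments by random sampling \citep{archer,babaioff}. The scaling of the payment and its optimality are new. Our bound on the cost of budget balance is a quantitative form, for smooth losses, of the alternating-sum argument of \citet{walker}; see \citet{nath} for finite sets of alternatives.

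\paragraph{Undetectable deviations and fingerprinting.}
Transfers cannot deter a deviation that preserves the distribution of reports \citep{rochet,rahman}. Separately, fingerprinting arguments in differential privacy show that an accurate estimator must correlate with the noise in its input \citep{dwork,cai,portella}. Our lower bound joins these ideas: we construct an undetectable deviation whose profit is proportional to that correlation.

\section{Preliminaries}

\subsection{FL setup}

There are $N\ge3$ clients and a known loss $f(\theta;z)$ with $\theta\in\RR^d$. Client $i$ holds $n$ samples from a distribution $D_i$, and all samples are independent. Her expected loss is $F_i(\theta)=\E_{z\sim D_i}f(\theta;z)$, and $\hat F_i$ is her average loss over her samples. The server wants to minimize $F=\frac1N\sum_iF_i$, whose minimizer is $\theta^*$. The parameters $m,H,\sigma,\zeta,B$ below are positive, and $\kappa=H/m$.

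\begin{assumption}[Losses]\label{as:loss}
Each $f(\cdot;z)$ is $m$-strongly-convex and $H$-smooth. For all $i$ and $\theta$, the gradient $\nabla f(\theta;z)$ with $z\sim D_i$ has mean $\nabla F_i(\theta)$ and $\E\norm{\nabla f(\theta;z)-\nabla F_i(\theta)}^2\le\sigma^2$. Finally, $\norm{\theta^*}\le B$.
\end{assumption}

\citet{chakarov} require strong convexity only of the $F_i$. Theorem~\ref{thm:pop} covers that case.

\subsection{Heterogeneity assumption}

\begin{assumption}[Heterogeneity at the optimum]\label{as:het}
$\norm{\nabla F_i(\theta^*)}\le\zeta$ for every $i$.
\end{assumption}

This is implied by the gradient-difference assumption of \citet{chakarov}. It is also implied by the standard uniform condition
\begin{equation}\label{eq:unif}
\norm{\nabla F_i(\theta)-\nabla F(\theta)}\le\zeta\qquad\text{for all $i$ and $\theta$},
\end{equation}
which holds in all our lower-bound constructions. An \emph{instance} is a tuple $(f,D_1,\dots,D_N)$ satisfying Assumptions~\ref{as:loss} and~\ref{as:het}.

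\section{Motivating example}\label{sec:example}

Take $f(\theta;z)=\frac12\norm{\theta-z}^2$, so $m=1$, and let the server average the reported sample means. Suppose that all data of clients $2,\dots,N$ equal zero. Client~1 has true mean $t$ with $\norm t=\zeta$, and sample mean $x$ with $\E\norm{x-t}^2=s^2$. If she reports $y$ and pays a fee proportional to $\norm y^2$, her total cost is, up to an additive constant,
\[
\frac1N\Big(\frac\lambda2\norm y^2-\ip ty\Big).
\]
The size of the fee determines $\lambda$, and the VCG fee gives $\lambda=1$. Her best report is $t/\lambda$. Compared with the truthful report $x$, it gains
\begin{equation}\label{eq:toy}
\frac{\E\norm{t-\lambda x}^2}{2\lambda N}=\frac{(1-\lambda)^2\zeta^2+\lambda^2s^2}{2\lambda N}.
\end{equation}
A small fee invites amplification and a large fee invites shrinking. The minimum of \eqref{eq:toy} is $\eps^*$, attained at $\lambda=\zeta/\tau$. The VCG fee is worse by the factor $(\tau+\zeta)/(2\zeta)$. This factor is large when $\zeta\ll s$, which is when a client has the most reason to prefer a shared model to her own.

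Other fees based on the norm do no better in high dimension. The report $\norm x\,t/\zeta$ has the same norm as $x$ and gains $\zeta(\E\norm x-\zeta)/N$, which tends to $\eps^*$ for isotropic Gaussian noise as $d\to\infty$. We will show that this rotation works against every accurate protocol.

\section{Game-theoretic framework}

\paragraph{Protocols.}
A \emph{protocol} is any finite randomized interaction between the server and the clients that ends with a model $\hth$ and payments $p_1,\dots,p_N$. It may depend on $f$ and the parameters, but not on the $D_i$. It prescribes a \emph{truthful} strategy for each client, which uses her samples, her private coins and the messages she has received. For example, $T$ rounds of FedSGD with one fresh sample per round form a protocol with $n=T$. Uploading all raw data is also a protocol. A protocol is \emph{budget-balanced} if $\sum_ip_i=0$ always.

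\paragraph{Action space and utility.}
Client $i$ has utility $U_i=R_i(\hth)-p_i$. We take $R_i=-F_i$, except in Theorem~\ref{thm:lip}. A \emph{deviation} is any measurable, possibly randomized and history-dependent strategy whose expected utility is defined.

\begin{definition}[Desiderata]
Let $\E$ refer to truthful play by everyone, and $\E^{\mathrm{dev}}$ to play in which only client $i$ deviates. For a given protocol, with suprema over all instances and clients, set
\[
\Gain=\sup\,\sup_{\mathrm{dev}}\big(\E^{\mathrm{dev}}U_i-\E U_i\big),\qquad
\Err=\sup\big(\E F(\hth)-F(\theta^*)\big),\qquad
\Pay=\sup\E|p_i|.
\]
We consider protocols for which $\Err$ and $\Pay$ are finite. The best dimension-free guarantee at error $\cE$ is
\[
\Gain^*(\cE)=\sup_{d\ge1}\ \inf\{\Gain:\ \text{protocols in dimension $d$ with }\Err\le\cE\}.
\]
\end{definition}

The condition $\Gain\le\eps$ is the $\eps$-incentive compatibility of \citet{chakarov}, with the restriction on actions removed. As in their definition, the deviation may depend on the instance. Thus a client who knows only her samples must be able to follow the protocol, while a client who knows more must have little reason to leave it.

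\section{Theoretical results}

Our protocol has a price parameter $\lambda>0$ and uses $2T+1$ rounds, where
\[
T=\big\lceil2\kappa\ln\big(N^2\kappa(mB+\tau)/s\big)\big\rceil.
\]
In each round the server sends a point $\theta$ to some clients. Client $j$ answers with a vector $g_j$, and the truthful answer is $\nabla\hat F_j(\theta)$.

\paragraph{The scaled VCG protocol.}
\begin{enumerate}[itemsep=2pt,topsep=2pt]
\item Draw a \emph{recipient} $r$ uniformly from $[N]$ and let $S=[N]\setminus\{r\}$. Starting at $0$, take $T$ gradient steps of size $1/H$ using the average answer of the clients in $S$. The result is the final model $\hth$.
\item Then draw a \emph{payer} $a$ uniformly from $S$. Repeat the training from $0$ with the clients in $S\setminus\{a\}$, and call the result $\theta'_a$.
\item Draw $\omega$ uniformly from $[0,1]$ and query $S\setminus\{a\}$ at $\theta_\omega=\theta'_a+\omega(\hth-\theta'_a)$. Client $a$ pays client $r$ the amount
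\begin{equation}\label{eq:pay}
P=\lambda(N-1)\sum_{j\in S\setminus\{a\}}\ip{g_j}{\hth-\theta'_a}.
\end{equation}
\end{enumerate}
There are no other transfers, so the budget balances whatever the clients send.

\subsection{Optimal incentive compatibility}

\begin{theorem}[Lower bound for all protocols]\label{thm:lower}
Let $d\ge\ln N$ and $B\ge2\zeta/m$. For any protocol, put $\delta=\sqrt{2m\,\Err}$. Then
\[
\Gain\ge\frac{1-\gamma}{1+5/\sqrt N}\;\eps^*,\qquad\text{where}\quad
\gamma=\frac{2\delta}{mB}+\frac{12(\sqrt N\delta+\tau)}{s\sqrt d}.
\]
\end{theorem}

The first term of $\gamma$ is small once the error is small compared with $mB^2$. Some condition of this kind is necessary, since always returning $0$ has no gain.

\begin{theorem}[Properties of the scaled VCG protocol]\label{thm:upper}
Let $\lambda=\zeta/\tau$ and $\alpha=5\kappa/\sqrt{N-1}$. In every dimension,
\[
\Gain\le\Big(1+\frac{3\alpha}\lambda\Big)^2\eps^*,\qquad
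\Err\le\frac{(1+2\alpha)^2}{2m}\Big(\frac s{\sqrt N}+\frac\zeta N\Big)^2,\qquad
\Pay\le(1+3\alpha)^2\frac{\zeta\tau}{m(N-2)}.
\]
Moreover, suppose a deviation does not lower the deviator's expected utility. Then its model $\hth^{\mathrm{dev}}$ and the truthful model $\hth$, for the same data and recipient, satisfy
\[
\E\norm{\hth^{\mathrm{dev}}-\hth}^2\le\Big(1+\frac{3\alpha}\lambda\Big)^2\frac{8s^2}{m^2N(N-1)}.
\]
\end{theorem}

The correction factors tend to one when $\sqrt N\gg\kappa\tau/\zeta$. The last bound is then smaller than the sampling variance $s^2/(m^2N)$ by a factor of order $N$, so a profitable deviation hardly changes the model. Letting $d\to\infty$ in Theorem~\ref{thm:lower}, and then $N\to\infty$ in both theorems, gives our main conclusion.

\begin{corollary}[The exact limit]\label{cor:main}
Fix $m,H,\sigma,n,\zeta$ and $B\ge2\zeta/m$. If $\cE_N\to0$ and $\liminf_NN\cE_N>s^2/(2m)$, then
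\[
\Gain^*(\cE_N)=(1+o(1))\,\frac{\zeta\big(\sqrt{\zeta^2+\sigma^2/n}-\zeta\big)}{mN}\qquad(N\to\infty).
\]
\end{corollary}

\subsection{Payments and convergence}

\begin{theorem}[Lower bounds on error and payments]\label{thm:other}
Let $B\ge2\zeta/m$. In every dimension, every protocol satisfies the following.
\begin{enumerate}[label=(\alph*),itemsep=2pt,topsep=2pt]
\item $\Err\ge\frac{s^2}{2m}\big(\sqrt N+\frac{2s}{mB}\big)^{-2}$.
\item If $\Err\le\zeta^2/(5000m)$, then $\Gain+2\,\Pay\ge\zeta^2/(26mN)$.
\item If $H\ge2m$, the protocol is budget-balanced and $\Gain\le10^{-4}\zeta^2/(mN)$, then $\Err\ge5\cdot10^{-5}\zeta^2/(mN^2)$.
\end{enumerate}
\end{theorem}

\paragraph{Discussion.}
Part (a) is the classical statistical bound. With Corollary~\ref{cor:main}, it shows that accuracy and truthfulness do not compete to leading order. One protocol is optimal for both, and accepting slower convergence does not reduce the gain.

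Since $\zeta\tau=\zeta(\tau-\zeta)+\zeta^2$, part (b) and Theorem~\ref{thm:lower} give $\Gain+\Pay=\Omega(\zeta\tau/(mN))$ for accurate protocols in high dimension. Theorem~\ref{thm:upper} matches this for large $N$. When $\zeta\gg s$, payments of order $\zeta^2/(mN)$ are necessary and sufficient to reduce the gain to about $\sigma^2/(2mNn)$, a level that no longer grows with heterogeneity.

The term $\zeta/N$ in our error bound dominates only when $s^2\le\zeta^2/N$. In that case $\eps^*\le\zeta^2/(2mN^2)$. By part (c), for $H\ge2m$ and large $N$ this term is unavoidable for budget-balanced protocols with gain $O(\eps^*)$.

\subsection{Extensions}

Without strong convexity, a more accurate model must respond more strongly to each client. The gain then grows in inverse proportion to the error.

\begin{theorem}[Convex losses]\label{thm:convex}
Consider instances that satisfy \eqref{eq:unif} and Assumption~\ref{as:loss} with $m=0$, where $\theta^*$ is some minimizer of $F$. Fix $H,\sigma,n,\zeta,B$. If $\cE_N\to0$ and $\sqrt N\cE_N\to\infty$, then
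\[
\Gain^*(\cE_N)=(1+o(1))\,\frac{B^2\zeta(\tau-\zeta)}{4N\cE_N},
\]
and a budget-balanced protocol attains this value.
\end{theorem}

Next we allow the rewards of \citet{chakarov}, which need not be related to the losses.

\begin{theorem}[Lipschitz rewards]\label{thm:lip}
Let an instance also specify arbitrary $L$-Lipschitz rewards $R_i$, on which the protocol and its truthful strategies do not depend. Under the hypotheses of Theorem~\ref{thm:lower}, every protocol has
\[
\Gain\ge\frac{1-\gamma}{1+5/\sqrt N}\cdot\frac{L(\tau+\zeta)}{mN}.
\]
The scaled VCG protocol with $\lambda=L/\tau$ satisfies the error bound of Theorem~\ref{thm:upper} and
\[
\Gain\le(1+\alpha)^2\frac{2L\tau}{m(N-2)},\qquad\Pay\le(1+3\alpha)^2\frac{L\tau}{m(N-2)}.
\]
\end{theorem}

In particular, no payment rule extends the arbitrarily small slack of \citet{chakarov} to unrestricted actions.

Finally, we remove strong convexity of the individual sample losses. In the \emph{held-out variant} of our protocol, client $j$ sets aside one sample $z_j^0$ and uses the others in Steps 1 and 2. In Step 3 she receives both $\theta_\omega$ and $\theta'_a$, and her truthful answer is $\nabla f(\theta_\omega;z_j^0)-\nabla f(\theta'_a;z_j^0)$.

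\begin{theorem}[Strong convexity in expectation]\label{thm:pop}
Weaken Assumption~\ref{as:loss} so that each $f(\cdot;z)$ is convex and $H$-smooth, and only the $F_i$ are $m$-strongly-convex. If $n\ge4\kappa^2+1$, the held-out variant satisfies the upper bounds of Theorems~\ref{thm:upper} and~\ref{thm:lip} with
\[
\alpha=C\Big(\frac{\kappa T}{\sqrt n}+\frac{\kappa(1+\zeta/\sigma)}{\sqrt N}\Big),
\]
where $C$ is an absolute constant.
\end{theorem}

\section{Conclusion}

We determined the smallest incentive to manipulate that heterogeneous FL can achieve, for strongly convex and for convex losses. In both cases the optimal protocol charges the fraction $\zeta/\sqrt{\zeta^2+\sigma^2/n}$ of the VCG payment. Our guarantees concern one deviating client at a time, and the constants are sharp for many clients and high dimension. The protocol reuses local samples and needs the ratio $\zeta/s$ to set its price. Coalitions, non-convex losses and the exact constant in fixed dimension remain open.

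\begin{thebibliography}{99}\small
\bibitem[Archer et al.(2003)]{archer} A. Archer, C. Papadimitriou, K. Talwar, \'E. Tardos. An approximate truthful mechanism for combinatorial auctions with single parameter agents. \emph{SODA}, 2003.
\bibitem[Babaioff et al.(2015)]{babaioff} M. Babaioff, R. Kleinberg, A. Slivkins. Truthful mechanisms with implicit payment computation. \emph{J. ACM}, 2015.
\bibitem[Bousquet and Elisseeff(2002)]{bousquet} O. Bousquet, A. Elisseeff. Stability and generalization. \emph{JMLR}, 2002.
\bibitem[Cai et al.(2023)]{cai} T. T. Cai, Y. Wang, L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. Preprint, 2023.
\bibitem[Chakarov et al.(2024)]{chakarov} D. Chakarov, N. Tsoy, K. Minchev, N. Konstantinov. Incentivizing truthful collaboration in heterogeneous federated learning. arXiv:2412.00980, 2024.
\bibitem[Chen and Wang(2026)]{chenwang} Z. Chen, Y. Wang. Gradient manipulation in distributed stochastic gradient descent with strategic agents: Truthful incentives with convergence guarantees. arXiv:2603.27962, 2026.
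\bibitem[Dekel et al.(2010)]{dekel} O. Dekel, F. Fischer, A. D. Procaccia. Incentive compatible regression learning. \emph{J. Comput. Syst. Sci.} 76:759--777, 2010.
\bibitem[Dorner et al.(2023)]{dorner} F. E. Dorner, N. Konstantinov, G. Pashaliev, M. Vechev. Incentivizing honesty among competitors in collaborative learning and optimization. \emph{NeurIPS}, 2023.
\bibitem[Dwork et al.(2015)]{dwork} C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. \emph{FOCS}, 2015.
\bibitem[Faltings(2004)]{faltings} B. Faltings. A budget-balanced, incentive-compatible scheme for social choice. \emph{AMEC}, 2004.
\bibitem[Feldman and Vondr\'ak(2018)]{feldman} V. Feldman, J. Vondr\'ak. Generalization bounds for uniformly stable algorithms. \emph{NeurIPS}, 2018.
\bibitem[Green and Laffont(1979)]{green} J. Green, J.-J. Laffont. \emph{Incentives in Public Decision-Making}. North-Holland, 1979.
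\bibitem[Hardt et al.(2016)]{hardt} M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. \emph{ICML}, 2016.
\bibitem[McMahan et al.(2017)]{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. \emph{AISTATS}, 2017.
\bibitem[Nath and Sandholm(2016)]{nath} S. Nath, T. Sandholm. Efficiency and budget balance in general quasi-linear domains. arXiv:1610.01443, 2016.
\bibitem[Parkes and Shneidman(2004)]{parkes} D. C. Parkes, J. Shneidman. Distributed implementations of Vickrey--Clarke--Groves mechanisms. \emph{AAMAS}, 2004.
\bibitem[Portella and Harvey(2024)]{portella} V. S. Portella, N. Harvey. Lower bounds for private estimation of Gaussian covariance matrices under all reasonable parameter regimes. Preprint, 2024.
\bibitem[Rahman(2011)]{rahman} D. Rahman. Detecting profitable deviations. Working paper, University of Minnesota, 2011.
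\bibitem[Rochet(1987)]{rochet} J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. \emph{J. Math. Econ.}, 1987.
\bibitem[Tanaka et al.(2013)]{tanaka} T. Tanaka, F. Farokhi, C. Langbort. Faithful implementations of distributed algorithms and control laws. arXiv:1309.4372, 2013.
\bibitem[Walker(1980)]{walker} M. Walker. On the nonexistence of a dominant strategy mechanism for making optimal public decisions. \emph{Econometrica}, 1980.
\bibitem[Zhang et al.(2021)]{zhang} M. Zhang, E. Wei, R. Berry. Faithful edge federated learning: Scalability and privacy. arXiv:2106.15905, 2021.
\end{thebibliography}

\appendix
\section*{Summary of supplementary materials}
\begin{itemize}[noitemsep,topsep=0pt]
\item Appendix~\ref{app:facts} lists standard facts.
\item Appendices~\ref{app:lower}, \ref{app:upper} and~\ref{app:other} prove Theorems~\ref{thm:lower}, \ref{thm:upper} and~\ref{thm:other}, respectively.
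\item Appendix~\ref{app:ext} proves Theorems~\ref{thm:convex}, \ref{thm:lip} and~\ref{thm:pop}.
\end{itemize}

\section{Theoretical refresher}\label{app:facts}

Write $\Ln X=(\E\norm X^2)^{1/2}$. If $G$ is differentiable and $\mu$-strongly-convex with minimizer $x$, then
\begin{equation}\label{eq:sc}
\frac\mu2\norm{\theta-x}^2\le G(\theta)-G(x)\le\frac{\norm{\nabla G(\theta)}^2}{2\mu},\qquad\norm{\theta-x}\le\frac{\norm{\nabla G(\theta)}}\mu.
\end{equation}
If $G$ is also $H$-smooth, the map $\theta\mapsto\theta-\nabla G(\theta)/H$ is $(1-\mu/H)$-Lipschitz. This remains true for $\mu=0$. For convex $H$-smooth $G$, the map $\theta\mapsto\nabla G(\theta)-H\theta/2$ is $H/2$-Lipschitz. Hence the difference of the gradients of two such functions is $H$-Lipschitz.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We draw the instance at random. Lemma~\ref{lem:rotate} gives a deviation that leaves the expected payment unchanged. Lemmas~\ref{lem:sens} and~\ref{lem:key} relate its profit to the response of the model to a common shift of all the data, which accuracy forces to be large.

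\subsection{A random instance}

We use a general loss $f(\theta;z)=h(\theta)-\ip z\theta$ with $h$ convex and smooth, since the extensions need the same construction. Let $\eta=5/\sqrt N$. Fix $\rho>0$ and a real number $b$ with $|b|\le\zeta/(1+\eta)$, and put $\tau_b=\sqrt{b^2+s^2}$. Independently draw $c$ uniformly from the ball of radius $\rho$ and $u_1,\dots,u_N$ uniformly from the unit sphere. Let
\[
D_i=\mathcal N\big(c+bu_i,\tfrac{\sigma^2}dI\big).
\]
The gradient variance is $\sigma^2$. Write the sample mean of client $i$ as $c+x_i$, where
\[
x_i=bu_i+e_i,\qquad e_i\sim\mathcal N\big(0,\tfrac{s^2}dI\big),\qquad\hat x_i=x_i/\norm{x_i}.
\]
With $\bar u=\frac1N\sum_ju_j$, define the events
\[
E=\{\norm{\bar u}\le\eta\},\qquad E_i=\Big\{\Big\lVert\sum_{j\ne i}u_j\Big\rVert^2\le12N\Big\}\subseteq E.
\]
On $E$ we have $\norm{\nabla F_i-\nabla F}=|b|\,\norm{u_i-\bar u}\le\zeta$, so \eqref{eq:unif} holds. The event $E_i$ does not depend on $u_i$.

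A uniform unit vector satisfies $\E e^{\ip v{u_j}}\le e^{\norm v^2/(2d)}$ for every $v$. Let $\Sigma=\sum_{j\ne i}u_j$ and let $g$ be an independent standard Gaussian vector. Then
\[
\E e^{d\norm\Sigma^2/(4N)}=\E e^{\sqrt{d/(2N)}\ip g\Sigma}\le\E e^{\norm g^2/4}=2^{d/2}.
\]
For $d\ge\ln N$, Markov's inequality therefore gives
\begin{equation}\label{eq:tail}
\Pr(E^c)\le\Pr(E_i^c)\le2^{d/2}e^{-3d}\le\frac1{dN}.
\end{equation}

In each application, $h$ and $\rho$ will be such that every pair $(c,u)$ with $\norm c\le\rho$ and $u\in E$ gives a valid instance, and $\E\norm\hth^2$ is bounded over these instances. We assume this in the next three lemmas. Together with $\Pay<\infty$, it makes all expectations below finite.

\subsection{The rotation}

In the instance $(c,u)$, consider the following deviation of client $i$. She adds $\norm{x_i}u_i-x_i$ to each of her samples and then follows the truthful strategy on the shifted data. Her sample mean becomes $c+\norm{x_i}u_i$. Define, under truthful play,
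\[
\Gamma=\sum_{i=1}^N\E\big[\one_{E_i}\ip{\hat x_i-u_i}\hth\big].
\]

\begin{lemma}\label{lem:rotate}
Given $(c,u_{-i})$, the triple $(u_i,\hth,p_i)$ under the deviation has the same law as $(\hat x_i,\hth,p_i)$ under truthful play. Consequently $N\cdot\Gain\ge b\,\Gamma$.
\end{lemma}
\begin{proof}
By rotation invariance, each of $u_i$ and $\hat x_i$ is uniform on the sphere and independent of $\norm{x_i}$. Thus $(u_i,\norm{x_i}u_i)$ has the same law as $(\hat x_i,x_i)$. The differences between client $i$'s Gaussian samples and their mean are independent of $(u_i,e_i)$, and the shift does not change them. The other clients' data and all coins are also independent of $(u_i,e_i)$. This proves the first claim.

Her utility is $-h(\hth)+\ip c\hth-p_i+b\ip{u_i}\hth$. On $E_i$ and given $(c,u_{-i})$, the first three terms have the same mean with and without the deviation. The last term has mean $b\,\E\ip{\hat x_i}\hth$ with the deviation and $b\,\E\ip{u_i}\hth$ without it. The difference is an average of gains in valid instances, so it is at most $\Gain$. Integrate over $E_i$, use $\Gain\ge0$, and sum over $i$.
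\end{proof}

For $u\in E$, let $\psi_u(c)=\E[\hth\mid c,u]$. Let $\chi(u)$ be the average of $\ip c{\psi_u(c)}/\rho^2$ over the sphere $\norm c=\rho$.

\begin{lemma}\label{lem:sens}
For $u\in E$, we have $\E\big[\ip{\sum_ie_i}\hth\mid u\big]=s^2\chi(u)$.
\end{lemma}
\begin{proof}
The data form a Gaussian location family in $c$ with score $\frac d{s^2}\sum_ie_i$. Since $\hth$ is square integrable at $c=0$, the function $\psi_u$ is finite and smooth on $\RR^d$, and differentiation under the integral gives
\[
\operatorname{div}\psi_u(c)=\frac d{s^2}\,\E\Big[\Big\langle\sum_ie_i,\hth\Big\rangle\Bigm|c,u\Big].
\]
By the divergence theorem, the average of the left side over the ball of radius $\rho$ is $d\,\chi(u)$.
\end{proof}

\begin{lemma}\label{lem:key}
Let $d\ge\ln N$, let $\phi(c)$ be a bounded function of $c$, and put $y=(\hth-\phi(c))\one_E$. Then
\[
\Gamma\ge(\tau_b-b)\Big(\E[\one_E\chi(u)]-\frac{11\sqrt N\,\Ln y}{s\sqrt d}\Big).
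\]
\end{lemma}
\begin{proof}
The vector $\hat x_i-u_i$ has mean zero and is independent of $(c,u_{-i})$. Since $E_i\subseteq E$, we may replace $\hth$ by $y$ in the definition of $\Gamma$.

Let $q_i=\ip{u_i}{\hat x_i}$ and $w_i=\norm{x_i}-\tau_b-b+\tau_bq_i$. From $e_i=\norm{x_i}\hat x_i-bu_i$ we get the identity
\begin{equation}\label{eq:id}
(\tau_b+b)(\hat x_i-u_i)=e_i-w_i\hat x_i-\tau_b(u_i-q_i\hat x_i).
\end{equation}
Given $x_i$, the law of $u_i$ is invariant under the map that fixes $x_i$ and negates its orthogonal complement. Hence $\E[u_i-q_i\hat x_i\mid x_i]=0$. The vector $\one_{E_i}y$ is a function of $x_i$ and of variables independent of $(u_i,e_i)$. So the last term of \eqref{eq:id} contributes nothing to $\Gamma$, and
\begin{equation}\label{eq:Z}
(\tau_b+b)\Gamma=\E\Big\langle\sum_ie_i-Z,\,y\Big\rangle,\qquad
Z=\sum_iw_i\hat x_i+\sum_i\one_{E_i^c}(e_i-w_i\hat x_i).
\end{equation}

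We now bound $Z$. Since $\norm{x_i}q_i=b+\ip{u_i}{e_i}$,
\[
w_i=(\norm{x_i}-\tau_b)(1-q_i)+\ip{u_i}{e_i}.
\]
The variable $\norm{x_i}^2-\tau_b^2=2b\ip{u_i}{e_i}+\norm{e_i}^2-s^2$ has second moment $(4b^2s^2+2s^4)/d\le4\tau_b^2s^2/d$. Dividing by $\norm{x_i}+\tau_b\ge\tau_b$ gives $\Ln{\,\norm{x_i}-\tau_b}\le2s/\sqrt d$. Therefore $\Ln{w_i}\le5s/\sqrt d$.

The vectors $w_i\hat x_i$ are independent, and they have mean zero by the symmetry $(u_i,e_i)\mapsto(-u_i,-e_i)$. Their sum has $L^2$ norm at most $5s\sqrt{N/d}$. Each term of the second sum in $Z$ has $L^2$ norm at most $6s/\sqrt{dN}$, by \eqref{eq:tail} and the independence of $E_i$ from $(u_i,e_i)$. Thus $\Ln Z\le11s\sqrt{N/d}$.

The $e_i$ are centered and independent of $(c,u)$, so Lemma~\ref{lem:sens} gives $\E\ip{\sum_ie_i}y=s^2\E[\one_E\chi(u)]$. Apply Cauchy--Schwarz in \eqref{eq:Z} and use $s^2/(\tau_b+b)=\tau_b-b$.
\end{proof}

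\subsection{The proof}\label{app:lowerproof}

Take $h(\theta)=\frac m2\norm\theta^2$ and $\rho=mB/2$. Then $m\theta^*=c+b\bar u$ has norm at most $mB/2+\zeta\le mB$, so the instances with $u\in E$ are valid. In each of them $F(\theta)-F(\theta^*)=\frac m2\norm{\theta-\theta^*}^2$, and hence $\Ln{\hth-\theta^*}\le\delta/m$. It follows that $\norm{m\psi_u(c)-c-b\bar u}\le\delta$. Since $\ip c{\bar u}$ averages to zero over the sphere,
\begin{equation}\label{eq:chi}
\chi(u)\ge\frac1m\Big(1-\frac{2\delta}{mB}\Big).
\end{equation}
With $\phi(c)=c/m$ we have $\Ln y\le(\delta+\zeta/\sqrt N)/m$. Lemma~\ref{lem:key} and \eqref{eq:tail} now give
\begin{equation}\label{eq:Gamma}
\Gamma\ge\frac{\tau_b-b}m\Big(1-\frac1{dN}-\frac{2\delta}{mB}-\frac{11(\sqrt N\delta+\zeta)}{s\sqrt d}\Big)\ge\frac{\tau_b-b}m(1-\gamma).
\end{equation}
The theorem is trivial if $\gamma\ge1$. Otherwise take $b=\zeta/(1+\eta)$. As $\tau_b-b$ decreases in $b$, it is at least $\tau-\zeta$. Lemma~\ref{lem:rotate} finishes the proof. \qed

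\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We first reduce all deviations to one minimization problem, and then estimate the truthful run. Unless stated otherwise, the recipient $r$ is fixed.

\subsection{The price faced by a client}

The recipient is never queried, so her strategy affects nothing. Let $i\in S$, and suppose that the other clients are truthful. Put
\[
\Phi_i=\sum_{j\in S\setminus\{i\}}\hat F_j.
\]
Client $i$ takes part in a transfer only if $a=i$. This has probability $1/(N-1)$ and is decided after $\hth$ is fixed. In that case she is not queried again. Integrating \eqref{eq:pay} over $\omega$ shows that, whatever she does,
\begin{equation}\label{eq:price}
\E[p_i\mid\text{training data, Step 1}]=\lambda\big(\Phi_i(\hth)-\Phi_i(\theta'_i)\big).
\end{equation}
Here $\Phi_i$ is $m(N-2)$-strongly-convex, and neither $\Phi_i$ nor $\theta'_i$ depends on her strategy.

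A convex function $\varphi$ on $[0,1]$ satisfies $\int_0^1|\varphi'|=\varphi(0)+\varphi(1)-2\min\varphi$. Applying this to $\varphi(\omega)=\Phi_i(\theta_\omega)$ and using \eqref{eq:sc}, we get under truthful play
\begin{equation}\label{eq:abs}
\E\big[|P|\bigm|a=i\big]\le\lambda(N-1)\,\frac{\Ln{\nabla\Phi_i(\hth)}^2+\Ln{\nabla\Phi_i(\theta'_i)}^2}{2m(N-2)}.
\end{equation}

For a set $A$ of clients, let $F_A$ and $\hat F_A$ be the averages of $F_j$ and $\hat F_j$ over $j\in A$, and let $\theta_A$ minimize $F_A$. In this appendix and in the proof of Theorem~\ref{thm:pop}, put
\[
v_j=\nabla F_j(\theta_S),\qquad e_j=\nabla\hat F_j(\theta_S)-v_j.
\]
The $v_j$ are deterministic, and the $e_j$ are independent and centered.

\begin{proposition}\label{prop:abstract}
Suppose that for some $\alpha\ge0$ and every $r$, truthful play satisfies:
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
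\item $\norm{v_j}\le(1+\alpha)\zeta$, $\Ln{e_j}\le(1+\alpha)s$ and $\Ln{\nabla F_j(\hth)-v_j}\le\alpha s$ for all $j\in[N]$;
\item $\Ln{\nabla\Phi_i(\hth)+v_i+e_i}\le\alpha s$ and $\Ln{\nabla\Phi_i(\theta'_i)}\le\alpha s$ for all $i\in S$;
\item $\Ln{\nabla F_S(\hth)}\le(1+\alpha)s/\sqrt{N-1}$.
\end{enumerate}
Then the four bounds of Theorem~\ref{thm:upper} hold with this $\alpha$, and
\begin{equation}\label{eq:grads}
\Ln{\nabla F(\hth)}\le(1+2\alpha)\Big(\frac s{\sqrt N}+\frac\zeta N\Big),\qquad\Ln{\nabla\Phi_i(\hth)}\le(1+2\alpha)\tau.
\end{equation}
\end{proposition}
\begin{proof}
\emph{Error and payments.} The first bound in \eqref{eq:grads} follows from $NF=(N-1)F_S+F_r$, (i) and (iii). The second follows from (ii) and $\Ln{v_i+e_i}\le(1+\alpha)\tau$. Now \eqref{eq:sc} gives the bound on $\Err$. Each client is the payer or the recipient with probability $2/N$, so \eqref{eq:abs} gives, for any $\lambda>0$,
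\begin{equation}\label{eq:paygen}
\Pay\le(1+3\alpha)^2\frac{\lambda\tau^2}{m(N-2)}.
\end{equation}

\emph{Gain.} Let $\Psi_i=F_i+\lambda\Phi_i$. Since $\lambda=\zeta/\tau\le1$, this function is $\lambda m(N-1)$-strongly-convex. By \eqref{eq:price}, the expected utility of client $i$ under any strategy is the expectation of $-\Psi_i$ at the resulting model, plus a constant. Her gain given $r\ne i$ is therefore at most
\begin{equation}\label{eq:regret}
\E\big[\Psi_i(\hth)-\min\Psi_i\big]\le\frac{\Ln{\nabla\Psi_i(\hth)}^2}{2\lambda m(N-1)},
\end{equation}
where $\hth$ is the truthful model. Put $K=\big((1-\lambda)^2\zeta^2+\lambda^2s^2\big)^{1/2}$. Then $K\ge\lambda s$ and $K^2=2\lambda\zeta(\tau-\zeta)$. By (i) and (ii),
\[
\Ln{\nabla\Psi_i(\hth)}\le\Ln{(1-\lambda)v_i-\lambda e_i}+2\alpha s\le(1+\alpha)K+2\alpha s\le(1+3\alpha/\lambda)K.
\]
Multiplying \eqref{eq:regret} by $\Pr(r\ne i)=(N-1)/N$ bounds the gain by $\bar\eps=(1+3\alpha/\lambda)^2\eps^*$.

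\emph{Effect on the model.} Now average over $r$ as well. We have shown that $\E[\one_{r\ne i}(\Psi_i(\hth)-\min\Psi_i)]\le\bar\eps$. If a deviation does not lower her utility, the same inequality holds for $\hth^{\mathrm{dev}}$. The two models coincide when $r=i$. Comparing each with the minimizer of $\Psi_i$ by \eqref{eq:sc}, we obtain
\[
\E\norm{\hth^{\mathrm{dev}}-\hth}^2\le\frac{8\bar\eps}{\lambda m(N-1)}.
\]
Finally, $\eps^*/\lambda=\tau(\tau-\zeta)/(mN)\le s^2/(mN)$.
\end{proof}

\subsection{A stability lemma}

Enumerate the training samples of a set $A$ of clients as $z_1,\dots,z_M$. Let $\nu_k(\theta)=\nabla f(\theta;z_k)-\E\nabla f(\theta;z_k)$, an $H$-Lipschitz function of $\theta$. The next lemma is a vector form of the second-moment argument for stable algorithms \citep{bousquet,feldman}.

\begin{lemma}\label{lem:stab}
For $I\subseteq[M]$ with $|I|\le2$, let $X^I$ be a point that depends only on $(z_k)_{k\notin I}$, and write $X=X^\emptyset$. Suppose $\Ln{X^I-X^{I\cup\{k\}}}\le\beta$ whenever $|I|\le1$. Then for every deterministic $x$,
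\[
\Big\lVert\frac1M\sum_k\big(\nu_k(X)-\nu_k(x)\big)\Big\rVert_{L^2}\le\frac{H\Ln{X-x}}{\sqrt M}+3H\beta.
\]
\end{lemma}
\begin{proof}
Put $Y_k=\nu_k(X^{\{k\}})-\nu_k(x)$ and, for $l\ne k$, $Y_{k,l}=\nu_k(X^{\{k,l\}})-\nu_k(x)$. Replacing the $k$th summand by $Y_k$ for every $k$ changes the average by at most $H\beta$ in $L^2$. Both $Y_k$ and $Y_{k,l}$ have mean zero over $z_k$, and $Y_{k,l}$ does not depend on $z_l$. Hence
\[
\E\ip{Y_k}{Y_l}=\E\ip{Y_k-Y_{k,l}}{Y_l-Y_{l,k}}\le H^2\beta^2.
\]
Also $\Ln{Y_k}\le H(\Ln{X-x}+\beta)$. Expanding the square gives $\Ln{\frac1M\sum_kY_k}\le H(\Ln{X-x}+\beta)/\sqrt M+H\beta$, and the claim follows.
\end{proof}

\subsection{The proof}

We check (i)--(iii) with $\alpha=5\kappa/\sqrt{N-1}$. The choice of $T$ ensures
\begin{equation}\label{eq:T}
e^{-T/(2\kappa)}H(B+\tau/m)\le s/N^2.
\end{equation}
Let $X_A$ minimize $\hat F_A$. Since $\Ln{\nabla\hat F_A(\theta^*)}\le\tau$, we have $\Ln{X_A}\le B+\tau/m$. Gradient descent contracts by $1-1/\kappa$ per step, so
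\begin{equation}\label{eq:opt}
H\Ln{\hth-X_S}\le s/N^2,\qquad H\Ln{\theta'_i-X_{S\setminus\{i\}}}\le s/N^2.
\end{equation}

\emph{Condition (i).} We have $\Ln{e_j}\le s$. From $\nabla F_S(\theta^*)=-\nabla F_r(\theta^*)/(N-1)$ we get $\norm{\theta_S-\theta^*}\le\zeta/(m(N-1))$, so $\norm{v_j}\le\zeta(1+\kappa/(N-1))$. The vector $\nabla\hat F_S(\theta_S)$ is the average of the $e_j$ over $S$, so $\Ln{X_S-\theta_S}\le s/(m\sqrt{N-1})$. With \eqref{eq:opt},
\begin{equation}\label{eq:close}
H\Ln{\hth-\theta_S}\le\frac{2\kappa s}{\sqrt{N-1}}.
\end{equation}
Smoothness now gives the last part of (i).

\emph{Condition (ii).} Write $\nabla\Phi_i(\hth)=(N-1)\nabla\hat F_S(\hth)-\nabla\hat F_i(\hth)$. By \eqref{eq:opt}, the first term has $L^2$ norm at most $s/N$, and so does $\nabla\Phi_i(\theta'_i)$. By \eqref{eq:close}, $\nabla\hat F_i(\hth)$ is within $2\kappa s/\sqrt{N-1}$ of $v_i+e_i$ in $L^2$.

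\emph{Condition (iii).} Take $A=S$ and $M=(N-1)n$. Let $X^I$ minimize the objective obtained from $\hat F_S$ by replacing $f(\cdot;z_k)$ with its expectation for every $k\in I$. For $k\notin I$, the gradient of this objective at $X^{I\cup\{k\}}$ is $\nu_k(X^{I\cup\{k\}})/M$. That point is independent of $z_k$, so \eqref{eq:sc} allows $\beta=\sigma/(mM)$ in Lemma~\ref{lem:stab}. Since $\nabla F_S(X_S)=-\frac1M\sum_k\nu_k(X_S)$, the lemma with $x=\theta_S$ gives
\[
\Ln{\nabla F_S(X_S)}\le\frac\sigma{\sqrt M}+\frac{4\kappa\sigma}M\le\frac s{\sqrt{N-1}}\Big(1+\frac{4\kappa}{\sqrt{N-1}}\Big).
\]
Passing from $X_S$ to $\hth$ adds at most $s/N^2$. This proves (iii), and Proposition~\ref{prop:abstract} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:other}}\label{app:other}

Let $\delta=\sqrt{2m\,\Err}$. By \eqref{eq:sc}, $\Ln{\hth-\theta^*}\le\delta/m$ in every instance.

\paragraph{Part (a).}
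Use the instance of Appendix~\ref{app:lowerproof} with $b=0$. Lemma~\ref{lem:sens} and \eqref{eq:chi} hold in every dimension, and they give
\[
\frac{s^2}m\Big(1-\frac{2\delta}{mB}\Big)\le\E\Big\langle\sum_ie_i,\hth-\theta^*\Big\rangle\le\frac{s\sqrt N\,\delta}m.
\]
Solving for $\delta$ proves the claim.

\paragraph{Part (b).}
Let $f(\theta;z)=\frac m2\norm\theta^2-\ip z\theta$ and fix a unit vector $v$. Put $k=\lfloor N/2\rfloor$ and $q=k/N\in[\frac13,\frac12]$. For $l=0,\dots,k$, instance $l$ consists of point masses. The first $l$ clients are at $\zeta v$, the next $k-l$ are at $\frac34\zeta v$, and the rest are at $0$. These instances are valid. Up to a constant, a client at $\frac34\zeta v$ has loss $\ell(\theta)=\frac1{2m}\norm{m\theta-\frac34\zeta v}^2$.

In instance $l-1$, client $l$ can act as if her data were $\zeta v$. This reproduces truthful play in instance $l$, so
\[
\E_{l-1}\ell(\hth)-\E_l\ell(\hth)\le\Gain+2\,\Pay.
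\]
The distance from $m\theta^*$ to $\frac34\zeta v$ is $d_0=\frac34(1-q)\zeta$ in instance $0$ and $d_k=(\frac34-q)\zeta$ in instance $k$. We have $d_0+d_k\ge\frac58\zeta$, $d_0-d_k=q\zeta/4$ and $\delta\le\zeta/50\le q\zeta/16$. Summing over $l$ gives
\[
2mk\,(\Gain+2\,\Pay)\ge(d_0-\delta)^2-(d_k+\delta)^2=(d_0+d_k)(d_0-d_k-2\delta)\ge\frac{5q\zeta^2}{64}.
\]
The claim follows from $k=qN$ and $5/128>1/26$.

\paragraph{Part (c).}
Put $b=\zeta/2$, $\Omega=\pi N/(2b)$, $Q=b^2/(mN)$ and
\[
w(y)=\frac{3y^2}{8m}-\frac{\cos(\Omega(y+b))}{4m\Omega^2}.
\]
Then $w''\in[\frac1{2m},\frac1m]$, so the convex conjugate $w^*$ has second derivative in $[m,2m]$. In coordinates $\theta=(\theta_1,\dots,\theta_d)$, let
\[
f(\theta;z)=w^*(\theta_1)-z\theta_1+\frac m2\sum_{k\ge2}\theta_k^2.
\]
For $t\in[-b,b]^N$ with mean $\bar t$, let $D_i$ be the point mass at $t_i$. This instance is valid, because $|t_i-\bar t|\le\zeta$ and $|\theta_1^*|=|w'(\bar t)|\le3b/(4m)$. Its optimal total reward is $W(t)=Nw(\bar t)$. Let $V_i(t)$ be client $i$'s expected utility under truthful play, and let $a(t)=\E\hth_1$. Then $|a(t)-w'(\bar t)|\le\delta/m$.

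Let $t'$ be obtained from $t$ by raising $t_i$ by $\Delta=b/50$. Each of the two types of client $i$ can imitate the other, so
\[
\Delta\,a(t)-\Gain\le V_i(t')-V_i(t)\le\Delta\,a(t')+\Gain.
\]
By convexity, $W(t')-W(t)$ lies between $\Delta w'(\bar t)$ and $\Delta w'(\bar t')$, which differ by at most $\Delta^2/(mN)$. So $V_i-W$ changes by at most $\Gain+\Delta\delta/m+\Delta^2/(mN)$ in one step. Over the $100$ steps from $t_i=-b$ to $t_i=b$, it changes by at most $100\,\Gain+2b\delta/m+Q/25$.

For a function $G$ on $\{-b,b\}^N$, let $\Lambda(G)=2^{-N}\sum_t(-1)^{k(t)}G(t)$, where $k(t)$ counts the coordinates equal to $b$. Pairing vertices along coordinate $i$ gives
\[
|\Lambda(V_i-W)|\le50\,\Gain+b\delta/m+Q/50.
\]
On the vertices, $W(t)=3N\bar t^2/(8m)-(-1)^{k(t)}Q/\pi^2$. Since $N\ge3$, the functional $\Lambda$ vanishes on quadratics, so $|\Lambda(W)|=Q/\pi^2$. Budget balance gives $0\le W-\sum_iV_i\le N\,\Err$. Apply $\Lambda$ to the identity $(N-1)W=\sum_i(W-V_i)-(W-\sum_iV_i)$ and divide by $N$:
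\[
0.067\,Q<\frac{N-1}N\cdot\frac Q{\pi^2}\le50\,\Gain+\frac{b\delta}m+\frac Q{50}+\Err.
\]
Suppose $\Err<5\cdot10^{-5}\zeta^2/(mN^2)$. Then each of the first three terms on the right is at most $0.02\,Q$, and the last is at most $10^{-4}Q$. This is a contradiction. \qed

\section{Proofs of the extensions}\label{app:ext}

\subsection{Proof of Theorem~\ref{thm:convex}}

\paragraph{Upper bound.}
Fix $\xi\in(0,1)$ and let $\mu=4(1-\xi)\cE_N/B^2$. Put $F_i^\mu=F_i+\frac\mu2\norm\cdot^2$, and define $f^\mu$ and $F^\mu$ in the same way. The regularized instance satisfies Assumptions~\ref{as:loss} and~\ref{as:het} with strong convexity $\mu$ and smoothness $H+\mu$. Indeed, the minimizer of $F^\mu$ has norm at most $\norm{\theta^*}\le B$, and \eqref{eq:unif} is unaffected by regularization. Since $\mu\sqrt N\to\infty$, the corresponding $\alpha$ tends to zero.

Run the scaled VCG protocol for $f^\mu$ with $\lambda=\zeta/\tau$, and let the payer send the recipient an additional $(N-1)\frac\mu2\norm\hth^2$. The recipient still affects nothing. Every other client has the same expected utility as in the game with reward $-F_i^\mu$. Theorem~\ref{thm:upper} therefore gives
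\[
\Gain\le(1+o(1))\frac{\zeta(\tau-\zeta)}{\mu N}.
\]
For the error, put $g=\nabla F^\mu(\hth)$ and $\Delta=\hth-\theta^*$. By convexity,
\[
F(\hth)-F(\theta^*)\le\ip{\nabla F(\hth)}\Delta=\ip{g-\mu\theta^*}\Delta-\mu\norm\Delta^2\le\frac{\norm{g-\mu\theta^*}^2}{4\mu}.
\]
By \eqref{eq:grads}, $\Ln g=O(N^{-1/2})=o(\mu)$. Hence $\Err\le(1+o(1))\mu B^2/4\le\cE_N$ for large $N$, uniformly in $d$. Now let $\xi\to0$.

\paragraph{Lower bound.}
Use the construction of Appendix~\ref{app:lower} with
\[
b=\frac\zeta{1+\eta},\qquad\rho=\frac{2\cE_N}B,\qquad B_0=B-\frac{\rho+\zeta\eta}H,\qquad h(\theta)=\frac H2\big(\norm\theta-B_0\big)_+^2.
\]
Here $B_0\to B$ and $\zeta\eta=o(\cE_N)$. The function $h$ is $H/2$ times the squared distance to a ball, so it is convex and $H$-smooth. We have $F(\theta)=h(\theta)-\ip t\theta$ with $t=c+b\bar u$. On $E$, this function has a minimizer of norm at most $B_0+\norm t/H\le B$, so the instance is valid. Also $\min F\le-\norm tB_0\le0$.

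Take any protocol with $\Err\le\cE_N$. Then $\E[h(\hth)-(\rho+\zeta\eta)\norm\hth]\le\cE_N$, which bounds $\E\norm\hth^2$ independently of $d$. For $u\in E$ and every $\theta$,
\[
\ip c\theta=-F(\theta)+h(\theta)-b\ip{\bar u}\theta\ge-F(\theta)-\zeta\eta B_0-\frac{\zeta^2\eta^2}{2H}.
\]
If $\norm c=\rho$, then $\norm t\ge\rho-\zeta\eta$, and taking expectations at $\theta=\hth$ gives
\[
\ip c{\psi_u(c)}\ge(\rho-2\zeta\eta)B_0-\cE_N-\frac{\zeta^2\eta^2}{2H}=(1-o(1))\cE_N.
\]
Thus $\chi(u)\ge(1-o(1))B^2/(4\cE_N)$, uniformly over $d$ and the protocol. Apply Lemmas~\ref{lem:rotate} and~\ref{lem:key} with $\phi=0$, and let $d\to\infty$ for fixed $N$. We obtain
\[
\Gain^*(\cE_N)\ge(1-o(1))\,\frac{b(\tau_b-b)B^2}{4N\cE_N}.
\]
Since $b\to\zeta$, the proof is complete. \qed

\subsection{Proof of Theorem~\ref{thm:lip}}

\paragraph{Lower bound.}
Use the instance of Appendix~\ref{app:lowerproof} with $b=-\zeta/(1+\eta)$ and rewards $R_i(\theta)=L\ip{u_i}\theta$. The equality of laws in Lemma~\ref{lem:rotate} gives $N\cdot\Gain\ge L\Gamma$, by the same argument as there. The claim follows from \eqref{eq:Gamma} and $\tau_b-b\ge(\tau+\zeta)/(1+\eta)$.

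\paragraph{Upper bound.}
The truthful model does not depend on $\lambda$, and \eqref{eq:paygen} bounds the payments. Fix $r\ne i$, put $\mu=m(N-2)$, and let $Y$ minimize $\Phi_i$. By \eqref{eq:price}, client $i$'s expected utility is the expectation of $J=R_i-\lambda\Phi_i$ at the final model, plus a constant. For every $\theta$,
\[
J(\theta)-J(Y)\le L\norm{\theta-Y}-\frac{\lambda\mu}2\norm{\theta-Y}^2\le\frac{L^2}{2\lambda\mu}.
\]
For the truthful model, let $g=\norm{\nabla\Phi_i(\hth)}$. Then \eqref{eq:sc} gives $J(Y)-J(\hth)\le Lg/\mu+\lambda g^2/(2\mu)$. So the gain is at most $\E(L+\lambda g)^2/(2\lambda\mu)$. Substitute $\lambda=L/\tau$ and the bound $\Ln g\le(1+2\alpha)\tau$ from \eqref{eq:grads}. \qed

\subsection{Proof of Theorem~\ref{thm:pop}}

Here $\hat F_j$ averages over the $n-1$ training samples, $O(\cdot)$ hides absolute constants, and $\alpha_0=\kappa T/\sqrt n+\kappa(1+\zeta/\sigma)/\sqrt N$. The held-out samples of truthful clients are independent of Steps 1 and 2. So \eqref{eq:price} holds with
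\[
\Phi_i(\theta)=\sum_{j\in S\setminus\{i\}}\big(F_j(\theta)-\ip{\nabla F_j(\theta'_i)}\theta\big).
\]
This function is $m(N-2)$-strongly-convex, is minimized at $\theta'_i$, and does not depend on client $i$'s strategy. Convexity of $f$ gives $P\ge0$ under truthful play, so \eqref{eq:abs} follows from \eqref{eq:price} and \eqref{eq:sc}. Proposition~\ref{prop:abstract} and the upper bound in Theorem~\ref{thm:lip} use only these properties and (i)--(iii). It remains to check (i)--(iii) with $\alpha=O(\alpha_0)$.

\paragraph{One training run.}
Let $A$ be $S$ or $S\setminus\{i\}$, and let $M=|A|(n-1)\ge4\kappa^2$. Let $X_0=0,X_1,\dots,X_T$ be the gradient descent iterates on $\hat F_A$. Define $X_t^I$ by replacing the losses of the samples in $I$ with their expectations. As in \citet{hardt}, the gradient steps are non-expansive, so for $k\notin I$
\[
\Ln{X_{t+1}^I-X_{t+1}^{I\cup\{k\}}}\le\Ln{X_t^I-X_t^{I\cup\{k\}}}+\frac{\Ln{\nu_k(X_t^{I\cup\{k\}})}}{HM}.
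\]
Hence Lemma~\ref{lem:stab} applies to every $X_t$ with $\beta=T\sigma/(HM)$.

Put $\xi_A=\nabla\hat F_A(\theta_A)$ and let $\tilde\theta$ solve $\nabla F_A(\tilde\theta)=-\xi_A$. Then $\Ln{\xi_A}\le\sigma/\sqrt M$ and $\Ln{\tilde\theta-\theta_A}\le\sigma/(m\sqrt M)$. Write $\Delta_t=\Ln{X_t-\tilde\theta}$. Since $T\ge\kappa$, the lemma with $x=\theta_A$ gives
\[
\Ln{\nabla\hat F_A(X_t)-\nabla F_A(X_t)-\xi_A}\le\frac{H\Delta_t}{\sqrt M}+\frac{4T\sigma}M.
\]
A gradient step on $F_A+\ip{\xi_A}\cdot$ contracts towards $\tilde\theta$ by the factor $1-1/\kappa$. As $\sqrt M\ge2\kappa$,
\[
\Delta_{t+1}\le\Big(1-\frac1{2\kappa}\Big)\Delta_t+\frac{4T\sigma}{HM}.
\]
We have $\Delta_0=O(B+\tau/m)$, so \eqref{eq:T} yields $H\Delta_T=O(s/N^2+\kappa T\sigma/M)=O(\alpha_0s/N)$. Consequently
\begin{equation}\label{eq:run}
\Ln{\nabla F_A(X_T)+\xi_A}=O(\alpha_0s/N),\qquad H\Ln{X_T-\theta_A}=O(\alpha_0s).
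\end{equation}

\paragraph{The three conditions.}
The bound on $v_j$ is unchanged, and $\Ln{e_j}\le\sigma/\sqrt{n-1}\le(1+1/n)s$. The rest of (i), and (iii), follow from \eqref{eq:run} with $A=S$.

For (ii), recall that $\nabla\Phi_i(\theta'_i)=0$, and let $A=S\setminus\{i\}$. Then
\[
\nabla\Phi_i(\hth)=|S|\nabla F_S(\hth)-\nabla F_i(\hth)-|A|\nabla F_A(\theta'_i).
\]
By \eqref{eq:run}, this is within $O(\alpha_0s)$ of $-|S|\xi_S-v_i+|A|\xi_A$ in $L^2$. Here $|S|\xi_S=\sum_{j\in S}e_j$. Summing over the training samples of $A$,
\[
|A|\xi_A-\sum_{j\in A}e_j=\frac1{n-1}\sum_k\big(\nu_k(\theta_A)-\nu_k(\theta_S)\big).
\]
The summands are independent and centered. Both $\theta_A$ and $\theta_S$ are within $O(\zeta/(mN))$ of $\theta^*$, so each summand has norm $O(\kappa\zeta/N)$. The right side therefore has $L^2$ norm $O(\kappa\zeta/\sqrt{Nn})=O(\alpha_0s)$. Hence $\Ln{\nabla\Phi_i(\hth)+v_i+e_i}=O(\alpha_0s)$, which is (ii). \qed

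\end{document}
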